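# STATE-CONSUMING DESIGN: A SIMPLER PROOF OF GREEDY FAILURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *State-Consuming Experimental Design* (Anonymous, 2027) says that, when durations and resources are unrestricted, greedy selection of quantum measurements has no constant-factor regularized D-efficiency guarantee. One qubit, two actions and two steps suffice. We prove the theorem on a new family in which *the second action does not matter*. The qubit starts at a pole of the Bloch sphere, and either measurement sends it to the equator, where both actions yield the same Fisher matrix. One scalar linear differential equation gives every Fisher matrix, and the limiting overhead $1/\sin\epsilon$ is the ratio of the areas of two parallelograms. We also prove the theorem's clauses on the normalized ratio and on robustness, with no numerical verification. The same argument gives unbounded overhead at every fixed horizon $k\ge2$.

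## 1 INTRODUCTION

Greedy selection attains a fraction $1-1/e$ of the optimum of a normalized monotone submodular set function under a cardinality constraint (Nemhauser et al., 1978). Successive measurements of one quantum system fall outside that theorem, because each measurement changes the state that the next one receives. Proposition 1 of Anonymous (2027) shows that greedy's regularized D-efficiency overhead can then be arbitrarily large, at any fixed regularizer, if durations and resources are unrestricted.

The original proof, the only one we know, uses two evolution times and a tilted measurement basis. It records the Fisher matrices and determinants it needs without deriving them, and confirms them numerically. Written out, it involves four different two-step matrices, and greedy's second choice depends on the regularizer (Appendix A). We choose a family on which most of this work disappears.

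- **Only one decision matters (§2).** Every pair of actions $(a,a')$ has Fisher matrix $\omega^{-2}(u_au_a^{\top}+vv^{\top})$, for plane vectors that we prescribe freely. Greedy's second step needs no analysis, and there are only two values to compare.
- **The remaining clauses are short inequalities (§2).** The same formulas control the normalized ratio and show that greedy's first choice is stable.
- **Longer horizons need no new argument (§2).** Each later measurement adds another copy of $\omega^{-2}vv^{\top}$, so greedy never recovers.

The proof rests on one observation: *greedy picks the longer vector $u_a$, whereas the determinant rewards the area that $u_a$ spans with $v$.*

## 2 ORDER: THE FIRST MEASUREMENT DECIDES EVERYTHING

**Setting.** We use the model of Anonymous (2027). An instance consists of a Hamiltonian $H(\theta)=H_b+\theta_1A_1+\theta_2A_2$, an initial state $\psi_0$, an operating point $\theta_0$, a menu $\mathcal A$ of actions, and a horizon $k$. An action evolves the current state for a given time and then measures it projectively. Actions may be repeated, and the state is never reset.

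For a sequence $s$ of actions, let $F(s)$ be the Fisher matrix at $\theta_0$ of the joint law of its outcomes. Its utility is $U(s)=\log\det(F(s)+\lambda I)$, where $\lambda>0$. Greedy repeatedly appends an action that maximizes the utility of the extended sequence. With $U^*=\max_{s\in\mathcal A^k}U(s)$, its overhead and its normalized ratio are

$$\rho_D=\exp\frac{U^*-U_{\rm greedy}}{2},\qquad R=\frac{U_{\rm greedy}-2\log\lambda}{U^*-2\log\lambda}.$$

The following is Proposition 1 of that paper, with its unnumbered clauses made explicit.

**Proposition 1** (No constant bounds greedy's overhead)**.** *There is an explicit family $\{\mathcal I_{\epsilon,\omega}:0<\epsilon<\pi/2,\ \omega>0\}$ with one qubit, $\mathcal A=\{D,G\}$ and $k=2$, for which the following hold for every $\lambda>0$ and every tie-breaking rule.*

(i) *Greedy begins with $D$ on every member.*

(ii) *Every Fisher entry scales as $\omega^{-2}$. The overhead has the closed form (5) and tends to $1/\sin\epsilon$ as $\omega\to0$. This limit is the factor by which greedy's shots must be replicated to match the optimal unregularized determinant.*

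(iii) *For every finite $C$, some member has $\rho_D>C$. For each $\epsilon$ and all small $\omega$ we have $U(D,G)<U(G,D)$, so $U$ is not a set function.*

(iv) *We have $\rho_D^2\le\min\{1/\sin^2\epsilon,\ 1+1/(\lambda\omega^2)\}$. Divergence at fixed $\lambda$ therefore needs both $\epsilon\to0$ and $\omega\to0$.*

(v) *For each $\epsilon$, $R\to1$ as $\omega\to0$. Moreover $R\ge2/3>1-1/e$ whenever $\sin^2\epsilon/\omega^2\ge100\lambda$. Thus $R$ can fall below $1-1/e$ only where $\pi^2\sin^2\epsilon/(4\omega^2)=O(\lambda)$, and on some such member it does.*

(vi) *Greedy still begins with $D$ if the duration of $G$ is replaced by any positive time. For each member and each such time, this persists for all $\theta_0$ in a neighborhood that does not depend on $\lambda$.*

**The family.** Put $\sigma=\sin\epsilon$ and take three vectors in $\mathbb R^2$:

$$v=(L,0),\qquad u_D=(L,\sigma),\qquad u_G=(0,1).$$

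Any $L\ge1$ gives (i)–(iv). To obtain (v) and (vi) as well, fix $L=\max\{10,\,1/(100\sigma)\}$. Let $\varphi=2\pi/3$, $\psi_0=|0\rangle$, $\theta_0=0$, and

$$H(\theta)=\tfrac12\big[(\operatorname{Re}b)X+(\operatorname{Im}b)Y+\Omega Z\big],\qquad b=\frac{u_D\cdot\theta+i\,u_G\cdot\theta}{1-e^{i\varphi}},\qquad \Omega=\omega+\frac{v\cdot\theta}{\varphi}.$$

This Hamiltonian is affine in $\theta$, with background $H_b=\omega Z/2$. Both actions evolve for time $\varphi/\omega$. Then $D$ measures $X$, and $G$ measures $Y$.

*Proof of Proposition 1(i)–(iii).* By the definition of Fisher information, a $\pm1$ variable with mean $\mu(\theta)\in(-1,1)$ has Fisher matrix

$$\frac{\nabla\mu\,\nabla\mu^{\top}}{1-\mu^2}.\tag{1}$$

Write $w=\langle X\rangle+i\langle Y\rangle$ and $z=\langle Z\rangle$. In these Bloch coordinates, Schrödinger's equation reads $\dot w=i\Omega w-ibz$ and $\dot z=\operatorname{Im}(\bar bw)$. Since $b=O(|\theta|)$, we have $bz(t)=bz(0)+O(|\theta|^2)$ on bounded time intervals. Solving the equation for $w$ gives

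$$w(t)=e^{i\Omega t}\,w(0)+(1-e^{i\omega t})\,\frac b\omega\,z(0)+O(|\theta|^2).\tag{2}$$

The remainder affects neither values nor gradients at $\theta_0=0$, so the Fisher matrices below are exact. Consider a sequence $(a,a')$ with outcomes $y_1,y_2\in\{\pm1\}$.

*From the pole.* Initially $w=0$ and $z=1$. By (2), the first measurement meets the state with $w=(u_D\cdot\theta+i\,u_G\cdot\theta)/\omega+O(|\theta|^2)$. So $y_1$ has mean $u_a\cdot\theta/\omega+O(|\theta|^2)$, and its Fisher matrix is $u_au_a^{\top}/\omega^2$.

*From the equator.* That measurement leaves $z=0$ and $w=y_1e^{i\alpha_a}$, where $\alpha_D=0$ and $\alpha_G=\pi/2$. Evolution is linear in the Bloch vector, so $y_2$ has conditional mean $y_1\nu(\theta)$, with $\nu$ independent of $y_1$. Hence $y_1y_2$ is independent of $y_1$ for every $\theta$, and by (2) its mean is

$$\nu(\theta)=\cos(\beta+v\cdot\theta/\omega)+O(|\theta|^2),\qquad\beta=\varphi+\alpha_a-\alpha_{a'}.$$

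Since $\varphi$ is not a multiple of $\pi/2$, we have $\sin\beta\ne0$. The factor $\sin^2\beta$ cancels in (1), leaving $vv^{\top}/\omega^2$ whatever the two actions were.

The pair $(y_1,y_1y_2)$ is a relabeling of the outcomes, and Fisher information adds over independent variables. Therefore

$$F(a)=\frac{u_au_a^{\top}}{\omega^2},\qquad F(a,a')=\frac{u_au_a^{\top}+vv^{\top}}{\omega^2}.\tag{3}$$

*Length against area.* Put $x=1/(\lambda\omega^2)$. Then $\det(I+F(a)/\lambda)=1+|u_a|^2x$, and $|u_D|>|u_G|$ proves (i). By (3), $P_a=\det(I+F(a,a')/\lambda)$ does not depend on $a'$. It equals $1+(|u_a|^2+|v|^2)x+\det(u_a,v)^2x^2$, that is,

$$P_D=1+(2L^2+\sigma^2)x+L^2\sigma^2x^2,\qquad P_G=(1+L^2x)(1+x).\tag{4}$$

Greedy obtains $P_D$, and the optimum is the larger of the two. Hence

$$\rho_D=\max\Big\{1,\sqrt{P_G/P_D}\Big\}\ \longrightarrow\ \frac1\sigma\qquad(\omega\to0).\tag{5}$$

Also $\det(NF(D,a'))=\det F(G,a')$ at $N=1/\sigma$, which completes (ii). For (iii), choose $\epsilon$ with $1/\sigma>C$ and then take $\omega$ small. Finally, $P_G/P_D\to\sigma^{-2}>1$ gives $U(D,G)<U(G,D)$ for small $\omega$. □

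*Proof of Proposition 1(iv)–(vi).* (iv) Comparing coefficients in (4) gives $\sigma^2P_G\le P_D$ and $1+L^2x\le P_D$. These are the two bounds.

(v) We have $R=\log P_D/\log\max\{P_D,P_G\}$. As $\omega\to0$, $P_D\to\infty$ while $P_G\le\sigma^{-2}P_D$, so $R\to1$. If $\sigma^2x\ge100$, then $L\sigma\ge1/100$ gives

$$P_D\ge(L\sigma)^2(\sigma^2x)^2\sigma^{-4}\ge\sigma^{-4}.$$

Thus $P_G\le\sigma^{-2}P_D\le P_D^{3/2}$, and $R\ge2/3$. For the last claim take $\sigma=10^{-3}$ and $x=10^6$, so that $L=10$. Then $P_D=3\cdot10^8+2<10^{8.5}$ and $P_G>10^{14}$, whence $R<8.5/14<1-1/e$.

(vi) Give $G$ duration $t$. By (2), its one-step vector $u_G$ is replaced by $(\operatorname{Im}\zeta)u_D+(\operatorname{Re}\zeta)u_G$, where $\zeta=(1-e^{i\omega t})/(1-e^{i\varphi})$. The point $\zeta$ lies on the circle with center $\frac12+\frac{i}{2\sqrt3}$ and radius $\frac1{\sqrt3}$. The new vector therefore has length at most $0.87|u_D|+1.1$, which is less than $|u_D|$ because $|u_D|>10$. So $\operatorname{tr}F(G)<\operatorname{tr}F(D)$.

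The one-step means are smooth in $\theta$ and vanish at $0$. By (1), the one-step Fisher matrices are continuous near $0$ and have rank at most one. The strict trace inequality thus persists near $0$, and it decides greedy's first choice for every $\lambda$. □

**Scope.** The loss is caused by back-action. On fresh copies the one-step matrices add, so order is irrelevant and $(G,G)$ is worse than $(D,D)$. Greedy chooses the better of $(D,D)$ and $(D,G)$, and is exactly optimal.

The quantity in (v) is $F(D,a')_{22}=\sin^2\epsilon/\omega^2$, all the information about $\theta_2$ that a sequence beginning with $D$ can obtain. We let $L$ grow with $1/\sigma$ only to make the constant in (v) absolute, a reading under which the clause fails on the original family (Appendix A). Every other assertion holds with $L=10$, and hence with uniformly bounded generators.

**More steps do not help.** Anonymous (2027) reports that greedy escapes the original trap once $k\ge3$. It does not escape this one.

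**Proposition 2** (Every horizon)**.** *On the family above, for any fixed horizon $k\ge2$ and any $\epsilon$ and $\lambda>0$, we have $\rho_D\to1/\sin\epsilon$ as $\omega\to0$.*

*Proof.* Every step after the first starts on the equator. As before, $y_1,y_1y_2,\dots,y_{k-1}y_k$ are independent, so

$$F(a_1,\dots,a_k)=\omega^{-2}\big(u_{a_1}u_{a_1}^{\top}+(k-1)vv^{\top}\big).$$

Greedy still begins with $D$. Both leading coefficients in (4) are multiplied by $k-1$, so the limit in (5) is unchanged. □

## 3 RELATED WORK

**Greedy guarantees.** The theorem is due to Anonymous (2027). We keep three ideas from its proof: a bait action, the trace comparison for rank-one matrices, and the limit $\omega\to0$ that removes the ridge. Jawaid & Smith (2015) gave earlier counterexamples to submodularity in classical sensor scheduling. Our contribution is the pole-and-equator family, whose Fisher matrix depends on the first action alone.

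**Quantum measurement.** The ingredients of (3) are standard. The equations of motion are those of Bloch (1946) without relaxation, and the equatorial step is a Ramsey experiment (Ramsey, 1950). That a full-contrast cosine fringe carries phase-independent information goes back at least to Wootters (1981). Sergeevich et al. (2011) let each measurement prepare the next such experiment and obtain a product likelihood.

**Sequential estimation.** Burgarth et al. (2015) study estimation without resets, and O'Connor et al. (2024) decompose the Fisher information of projective records along a Markov chain. Yang et al. (2025) use measurement sequences to remove the singularity of a single measurement's Fisher matrix. The special case we need is derived in §2.

## 4 LIMITATIONS AND CONCLUSION

**Limitations.** The theorem asserts the existence of a family, and ours differs from the original one. In particular, it uses the known background term $H_b$ that the model allows. As in the original, the criterion is local D-optimality, evolution is noiseless, and durations grow as $\omega\to0$. We do not revisit that paper's other propositions, its bounded-duration corollary or its experiments.

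**Conclusion.** When every follow-up measurement is equally informative, the design problem reduces to choosing one vector. Greedy chooses it by length, and the longer vector can span an arbitrarily small fraction of the available area.

## A APPENDIX: COMPARISON WITH THE ORIGINAL FAMILY

This appendix supports two remarks made above. No proof in §2 uses it.

The original family has $H=\theta_1Z+\theta_2X$, $\theta_0=(0,\omega)$ and $\psi_0=|0\rangle$. Its actions $D$ and $G$ have durations $\pi/(2\omega)$ and $\pi/(4\omega)$, and measure at polar angles $\pi/2-\epsilon$ and $0$ in the $XZ$ plane. Write $\theta=r(\cos\gamma,\sin\gamma)$. By Rodrigues' rotation formula, a state at polar angle $\alpha$, measured at polar angle $\beta$ after time $t$, gives the mean

$$\cos^2(rt)\cos(\alpha-\beta)+\sin^2(rt)\cos(\alpha+\beta-2\gamma).$$

Apply (1) to each step, and put $g=(\cos\epsilon,-\frac\pi2\sin\epsilon)$. The result is:

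| $s$ | $(D,D)$ | $(D,G)$ | $(G,D)$ | $(G,G)$ |
|---|---|---|---|---|
| $\omega^2F(s)$ | $\operatorname{diag}(8,0)$ | $\operatorname{diag}(4,0)+gg^{\top}$ | $\operatorname{diag}(4,\pi^2/4)$ | $\operatorname{diag}(0,\pi^2/2)$ |

**The second choice depends on the ridge.** After $D$, greedy compares $1+8x$ with $1+(4+|g|^2)x+\pi^2\sigma^2x^2$. Since $|g|<2$, it repeats $D$ for small $x$ and takes $G$ for large $x$.

**The ridge-floor clause is not uniform there.** Greedy's value of $\det(I+F/\lambda)$ is at most $1+8x+\pi^2\sigma^2x^2$, while the optimum is at least $\pi^2x^2$. Along $\sigma^2=x^{-0.9}$ with $x\to\infty$, this gives $\limsup R\le0.55<1-1/e$, although $\sigma^2x\to\infty$. On that family the constant in $O(\lambda)$ must therefore depend on $\epsilon$. This does not affect the original unboundedness conclusion.
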